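# The price of short keys in SGD without replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

SGD without replacement converges at rate $\mathcal O(1/T^2+n^2/T^3)$ after $T$ steps when the average of its $n$ smooth components is a strongly convex quadratic. The known proofs need a uniformly random permutation in each of the $K=T/n$ epochs, whereas implementations generate their permutations from a short key. We determine what this costs. With a $b$-bit key per epoch, where $b\ge4\log_2(2n)$, the optimal rate is
$$\Theta\left(\frac{n}{T^2\min\{n,b\}}+\frac{n^2}{T^3}\right).$$
The known rate therefore requires $\Theta(\min\{n,K\})$ bits, up to an additive logarithm. If every component is itself quadratic, $\mathcal O(\log n)$ bits suffice. Our main lower bound holds along every trajectory. For each set of $2^b$ permutations, we construct one problem on which every sequence of permutations from the set, with every schedule of epoch-wise step sizes up to $c/n$, has error $\Omega(n/(bT^2))$. An explicit shuffler gives the matching upper bound.

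## 1 Introduction

SGD without replacement (SGDo) minimizes a finite sum
$$F(x)=\frac1n\sum_{s=1}^n f_s(x)$$
in epochs. Each epoch draws a permutation of the components and takes one gradient step on each of them in that order. We write $K$ for the number of epochs and $T=nK$ for the number of steps.

Rajput, Gupta and Papailiopoulos [17] identified two rates for this method on strongly convex problems. For general smooth components, they proved an $\Omega(n/T^2)$ lower bound, matching the upper bound of Nagaraj et al. [14]. For quadratic $F$, they proved the faster rate $\tilde{\mathcal O}(1/T^2+n^2/T^3)$, matching the lower bound of Safran and Shamir [19].

The faster rate asks only that the *average* be quadratic. This generality comes from a coupling that swaps two entries of the permutation. It is retained by the later bounds of Ahn et al. [1], who remove the logarithms, and of Li [11], who needs only a Lipschitz Hessian for $F$.

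The coupling relies on the permutation being uniform, which takes about $n\log n$ random bits per epoch. A program that shuffles with a 64-bit key can reach at most $2^{64}$ permutations, and swapping two entries will usually leave this set. It is then unclear whether the faster rate survives.

| Permutations ($F$ quadratic) | Source | Rate |
|---|---|---|
| Uniform | Upper [17, 1], lower [19] | $\Theta\left(\frac1{T^2}+\frac{n^2}{T^3}\right)$ |
| Arbitrary | Lower, Cha et al. [5] | $\Omega\left(\frac1{T^2}\right)$ |
| A fresh $b$-bit key per epoch | **Theorem 1, Corollary 1** | $\Theta\left(\frac{n}{T^2\min\{n,b\}}+\frac{n^2}{T^3}\right)$ |
| One $b$-bit seed for the whole run, $b\le\min\{n,K\}$, strongly convex $f_s$ | **Theorems 2 and 3** | $\Theta\left(\frac{n}{bT^2}\right)$ |
| Fresh $\mathcal O(\log n)$-bit keys, every $f_s$ quadratic | **Theorem 1** | $\mathcal O\left(\frac1{T^2}+\frac{n^2}{T^3}\right)$ |

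*Table 1: Squared error of the last iterate. The third row assumes $b\gtrsim\log n$ and the fourth assumes $b\gtrsim\log T$. Our upper bounds assume $K\gtrsim\log T$. The earlier lower bounds are for constant step sizes, and that of [5] is stated for general smooth sums.*

**Our Contributions:** We show that no shuffler with a short key retains the faster rate, however it is designed, and we find the exact trade-off. For $b\gtrsim\log n$, the best lower bound we know of that applies to all such shufflers is the $\Omega(1/T^2)$ of [5]. We raise it by a factor of $n/b$ and show that this is optimal. With keys of logarithmic length the error is $\Omega(n/(T^2\log n))$, within a logarithm of the rate for general smooth functions. We also separate quadratic averages from sums of quadratics. The two classes have the same rate under uniform shuffling, but the first can need exponentially longer keys.

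The lower bound rests on a prediction argument. When few permutations are possible, a Lipschitz function of the iterate can partly predict which component comes next. We build such predictors by regularized regression on the possible prefixes. We then insert them into the components in such a way that they cancel in $F$. The upper bound combines a pairwise independent permutation with a min-wise independent ordering of blocks.

Our bounds are tight in $n$, $K$ and $b$. We have not optimized the constants or the dependence on the condition number.

## 2 Related Work

Gürbüzbalaban et al. [7] and HaoChen and Sra [8] gave early proofs that reshuffling can beat sampling with replacement. The $\tilde{\mathcal O}(n/T^2)$ analysis of Mishchenko et al. [13] uses randomness through the second moments of partial sums, for which pairwise independence is enough. A recent survey is [6].

Lower bounds for arbitrary permutations appear in [18, 5]. They must allow for orders adapted to the data, such as GraB [12], and so they cannot exceed $\tilde{\mathcal O}(1/T^2)$. Block shuffles have been studied for efficient data access [21] and for variance reduction [16]. We are not aware of an earlier lower bound for SGDo in terms of key length.

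Min-wise independent permutations are due to Broder et al. [4], whose recursive construction we use. They also show that exactly min-wise independent families have exponential size. That fact gives no lower bound for SGDo, which has no need of exact independence.

## 3 Preliminaries and Notation

Epoch $k$ uses a permutation $\sigma^k$ of $[n]$ and a step size $\alpha_k$:
$$x^k_i=x^k_{i-1}-\alpha_k\nabla f_{\sigma^k(i)}(x^k_{i-1}),\qquad x^{k+1}_0=x^k_n .$$
The output is $x_T=x^K_n$, and $x^*$ minimizes $F$. Throughout, $n\ge2$, $\log$ has base two, and $\|\cdot\|$ is the Euclidean norm.

**Assumption 1** (Components). Every $f_s$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2** (Quadratic Average). $F$ is quadratic, with Hessian $H\succeq\mu I$ for some $\mu>0$.

**Assumption 3** (Scale). $\|x^1_0-x^*\|\le D$, and $\|\nabla f_s(x^*)\|\le G$ for all $s$.

A *$b$-bit shuffler* is a probability distribution supported on at most $2^b$ permutations. It is run with *fresh keys* if $\sigma^1,\dots,\sigma^K$ are independent draws from it. A run uses a *single $b$-bit seed* if the whole sequence $(\sigma^1,\dots,\sigma^K)$ takes at most $2^b$ values.

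## 4 Optimal SGDo Rates with Short Keys

Let $\bar n\in[n,2n)$ be a power of two. For an integer $t_0$, we use the schedule
$$\alpha_k=\frac{16}{\mu\bar n t_k},\qquad t_k=t_0+\max\{0,\,k-\lceil K/2\rceil\}.\tag{1}$$

**Theorem 1.** *There is an absolute constant $C$ such that, for every $b\ge4\log(2n)$, an explicit $b$-bit shuffler has the following guarantee. Under Assumptions 1–3, let $t_0\ge CL^2/\mu^2$ and $K\ge t_0\ln T$. With fresh keys and the step sizes (1),*
$$\mathbb E\|x_T-x^*\|^2\le\frac{D^2}{T^2}+C\frac{L^2G^2}{\mu^4}\left(\frac{n}{T^2\min\{n,b\}}+\frac{n^2}{T^3}\right).\tag{2}$$
*If every $f_s$ is quadratic, then $\min\{n,b\}$ can be replaced by $n$.*

For strongly convex components, the same number of bits can serve the entire run.

**Theorem 2.** *In the setting of Theorem 1, suppose that every $f_s$ is $\mu$-strongly convex and that $b\ge12\log(2T)$. Then an explicit scheme with a single $b$-bit seed satisfies (2), with $L^4G^2/\mu^6$ in place of $L^2G^2/\mu^4$.*

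The proofs are in Appendices A and B. We describe the shuffler and the main estimate here.

### 4.1 The shuffler

Suppose that $n$ is a power of two; Appendix A reduces to this case. Let $m$ divide $n$, and put $\ell=n/m$.

1. Identify $[n]$ with the field of order $n$. Draw a uniformly random invertible affine map $\pi$ of this field.
2. Cut the list $\pi(1),\dots,\pi(n)$ into $m$ consecutive blocks of length $\ell$.
3. Output the blocks in an order $\omega$, drawn independently from the distribution $\mathcal M_m$ of [4].

To draw from $\mathcal M_m$, choose a uniform subset of $[m]$ of size $m/2$ and, independently, $\omega'\sim\mathcal M_{m/2}$. List the subset and then its complement, applying the *same* $\omega'$ to the increasing arrangement of each. The distribution $\mathcal M_1$ is trivial.

There are at most $2^{m+m/2+\cdots}\le4^m$ choices for $\omega$. The key is therefore uniform on a set of size at most $n^24^m$.

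### 4.2 Sketch of proof for Theorem 1

As in [8, 17, 11], we compare an epoch with one full gradient step.

**Lemma 1.** *Let $n$ be a power of two and $x^*=0$. Run one epoch of this shuffler from a fixed point $x$, with step size $\alpha=\tau/n$, where $\tau L\le1/2$. With absolute implied constants, the endpoint $x_n$ satisfies*
$$\|\mathbb Ex_n-(I-\tau H)x\|\le\mathcal O(\tau^2L)\left(L\|x\|+\frac{G\sqrt\ell}{n}+\frac{\tau LG}{\sqrt n}\right),$$
$$\left(\mathbb E\|x_n-(I-\tau H)x\|^2\right)^{1/2}\le\mathcal O(\tau^2L)\left(L\|x\|+\frac G{\sqrt n}\right).$$
*If every $f_s$ is quadratic, then $\ell$ can be replaced by $1$.*

To first order, the iterate depends on the *set* of components already used, and not on their order. The swap coupling of [14, 17] thus needs only the joint law of this set and the next index. At the level of blocks, $\mathcal M_m$ reproduces that law exactly. By pairwise independence, swapping two blocks moves the iterate by about $\alpha G\sqrt\ell$. The resulting squared error is $\ell/T^2$, and we take $m$ of order $\min\{n,b\}$.

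## 5 Lower Bound for Every Shuffler

We now show that the loss in Theorem 1 is unavoidable.

**Theorem 3.** *There are absolute constants $c,\tau_0,L>0$ with the following property. Let $\Pi$ be any nonempty set of permutations of $[n]$, and put*
$$B=\min\{n,\log(n|\Pi|)\}.$$
*There is a problem of dimension $\mathcal O(\min\{n,B^2\})$, with $\frac12$-strongly convex components, that satisfies Assumptions 1–3 with $\mu=\frac12$, $G=2$ and $D=1$, and on which*
$$\|x_T-x^*\|^2\ge\frac{cn}{BT^2}$$
*for every $K\ge1$, all $\sigma^1,\dots,\sigma^K\in\Pi$, and all $\alpha_1,\dots,\alpha_K\in[0,\tau_0/n]$.*

The problem depends only on $\Pi$, and the conclusion is deterministic. The keys and step sizes may even be chosen with full knowledge of the problem.

A run with a single $b$-bit seed can reach at most $K2^b$ permutations, so it has $B\le b+\log T$. Theorem 2 is therefore tight for $12\log(2T)\le b\le\min\{n,K\}$. For fresh keys, we also obtain the second term of (2) and cover every constant step size.

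**Corollary 1.** *For any $b$-bit shuffler run with fresh keys, the problem constructed in Theorem 3 for its support satisfies*
$$\mathbb E\|x_T-x^*\|^2=\Omega\left(\frac{n}{T^2\min\{n,\,b+\log n\}}+\frac{n^2}{T^3}\right).$$
*This holds for every deterministic schedule in $[0,\tau_0/n]$ and for every constant step size $\alpha>0$.*

The schedule (1) lies in this range when $t_0$ is a large enough constant, so the upper and lower bounds match. The proofs are in Appendices C and D. The rest of this section describes the construction.

For $\sigma\in\Pi$, define the centered prefix vectors
$$u_i(\sigma)=\sum_{j\le i}\left(e_{\sigma(j)}-\tfrac1n\mathbf 1\right)\in\mathbb R^n,\qquad 0\le i\le n .$$
Let $U$ be the set of all of them, so that $|U|\le2^B$. Let $\Phi:\mathbb R^n\to\mathbb R^d$ be a linear map that nearly preserves their inner products, and put $g_s=\Phi(e_s-\frac1n\mathbf1)$. The variable is $x=(v,y,w,z)\in\mathbb R^d\times\mathbb R\times\mathbb R^d\times\mathbb R$, and
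$$f_s(x)=\frac{\|v\|^2+\|w\|^2}2+\frac\kappa2(y^2+z^2)-\langle g_s,v+w\rangle+\varphi_s(v,y).\tag{3}$$
Here $\kappa$ is a large constant and $\sum_s\varphi_s=0$, so $F$ is exactly quadratic.

The linear terms move $v$ approximately along the path $\alpha\Phi u_i$. We choose $\varphi_s$ so that a step on $f_s$ pushes $y$ by about $\alpha h_s(v)/8$. The functions $h_s$ are 1-Lipschitz and sum to zero, but $h_s(v)$ tends to be positive when $s$ is the next index. For uniform permutations, the swap coupling limits this advantage to $\mathcal O(\alpha)$. We obtain an advantage of order $\alpha\sqrt{n/B}$.

To construct $h_s$, we decode $v$ into an estimate $\hat u(v)$ of the current prefix vector. Because $U$ is small, every coordinate of the decoder can be made $\mathcal O(\sqrt{B/n})$-Lipschitz. At time $i=\theta n$, the true coordinate $s=\sigma(i)$ jumps from about $-\theta$ to $1-\theta$. The decoded coordinate has to move gradually, and on average it is halfway, at $\frac12-\theta$, when $s$ is used.

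We can also estimate $\frac12-\theta$ from $v$ itself. The product of the two estimates has average about $\int_0^1(\frac12-\theta)^2\,d\theta=\frac1{12}$ over the epoch. Rescaling this product to be 1-Lipschitz gives $h_s$.

As in [17], further coordinates handle the remaining cases. The coordinate $z$ rules out very small steps, and $w$ is used for Corollary 1.

### 5.1 Discussion on possible improvements

The hard problem is built from a list of up to $n2^b$ prefixes. This list has polynomial size for keys of logarithmic length, as in affine shuffles. For a cryptographic generator with a long key, Theorem 3 rules out a guarantee over the whole function class, but it does not supply an efficiently computable counterexample.

Our lower bounds concern the last iterate and step sizes that are constant within each epoch. They do not cover varying schedules that contain steps above $\tau_0/n$. We also do not know whether the dimension can be reduced from $B^2$ to $B$.

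## 6 Conclusions and Future Work

When only the average is quadratic, the optimal error of SGDo with fresh keys is of order $n/(T^2\min\{n,K,b\})$. Key length limits the rate in the same way as the number of components and the number of epochs. Varying it interpolates between the two rates of [17], up to a logarithm at the slow end.

It would be useful to know the corresponding trade-off in fixed dimension. Another question is whether Theorem 2 holds for components that are merely convex.

## References

1. K. Ahn, C. Yun, S. Sra. SGD with shuffling: optimal rates without component convexity and large epoch requirements. NeurIPS, 2020.
2. D. Azagra, C. Mudarra. An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces. J. Math. Anal. Appl., 2017.
3. K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math., 1994.
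4. A. Broder, M. Charikar, A. Frieze, M. Mitzenmacher. Min-wise independent permutations. J. Comput. Syst. Sci., 2000.
5. J. Cha, J. Lee, C. Yun. Tighter lower bounds for shuffling SGD: random permutations and beyond. ICML, 2023.
6. K. Emmanouilidis. Random reshuffling: general analysis and improved rates. arXiv:2612.42798.
7. M. Gürbüzbalaban, A. Ozdaglar, P. Parrilo. Why random reshuffling beats stochastic gradient descent. arXiv:1510.08560.
8. J. HaoChen, S. Sra. Random shuffling beats SGD after finite epochs. ICML, 2019.
9. J.-B. Hiriart-Urruty, C. Lemaréchal. *Fundamentals of Convex Analysis*. Springer, 2001.
10. W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math., 1984.
11. J. Li. Centered permutation prefixes for SGD with random reshuffling: sharp rates, Hölder geometry, and composite proximal extensions. arXiv:2609.04578.
12. Y. Lu, W. Guo, C. De Sa. GraB: finding provably better data permutations than random reshuffling. NeurIPS, 2022.
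13. K. Mishchenko, A. Khaled, P. Richtárik. Random reshuffling: simple analysis with vast improvements. NeurIPS, 2020.
14. D. Nagaraj, P. Jain, P. Netrapalli. SGD without replacement: sharper rates for general smooth convex functions. ICML, 2019.
15. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
16. L. Nguyen, D. Phan, J. Kalagnanam. Learning to shuffle: block reshuffling and reversal schemes for stochastic optimization. arXiv:2604.00260.
17. S. Rajput, A. Gupta, D. Papailiopoulos. Closing the convergence gap of SGD without replacement. ICML, 2020.
18. S. Rajput, K. Lee, D. Papailiopoulos. Permutation-based SGD: is random optimal? ICLR, 2022.
19. I. Safran, O. Shamir. How good is SGD with random shuffling? COLT, 2020.
20. A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program., 2017.
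21. L. Xu et al. Stochastic gradient descent without full data shuffle. arXiv:2206.05830.

## Appendix A. Proof of Theorem 1

Translate so that $x^*=0$. Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and $P=LG/\mu^2$.

**Padding and key length.** Add $\bar n-n$ zero functions, shuffle all $\bar n$ indices, and delete the added ones. Steps on zero functions do nothing, so we may analyze the padded problem. Its Hessian lies between $\frac\mu2I$ and $LI$.

Let $m$ be the largest power of two not exceeding $\min\{\bar n,b/4\}$. The key has at most $2\log(2n)+2m\le b$ bits, and $\ell=\bar n/m\le16n/\min\{n,b\}$.

**A recursion.** Let $t_0\ge8$, and consider finitely many exponents $p\in[0,3]$ with coefficients $A_p\ge0$. Then
$$\delta_k\le\Big(1-\frac4{t_k}\Big)\delta_{k-1}+\sum_p\frac{A_p}{t_k^{p+1}}\ \text{ for all }k
\quad\Longrightarrow\quad
\delta_k\le\delta_0\prod_{j=1}^k\Big(1-\frac4{t_j}\Big)+\sum_p\frac{A_p}{t_k^p}.\tag{4}$$
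This follows by induction from $t_{k-1}\ge t_k-1$ and $(1-4/t)(t-1)^{-p}\le(1-1/t)t^{-p}$. At $k=K$, the product is at most $e^{-2K/t_0}\le T^{-2}$, and $t_K\ge K/2$.

**Progress in an epoch.** Condition on the starting point $x$ of epoch $k$. Apply Lemma 1 with $t=t_k$ and $\tau=16/(\mu t)$. The full gradient step contracts by a factor $1-8/t$. For $C$ large enough, the coefficients $\mathcal O(\tau^2L^2)$ of $\|x\|$ in the lemma are at most $1/t$. Hence
$$\|\mathbb Ex_n\|\le\Big(1-\frac7t\Big)\|x\|+\beta,\qquad \beta=\mathcal O(P)\left(\frac{\sqrt\ell}{nt^2}+\frac{L/\mu}{\sqrt n\,t^3}\right),$$
$$\mathbb E\|x_n-\mathbb Ex_n\|^2\le\frac{2\|x\|^2}{t^2}+\frac{\mathcal O(P^2)}{nt^4}.$$
Convexity of the square gives $\|\mathbb Ex_n\|^2\le(1-7/t)\|x\|^2+t\beta^2/7$. Adding the variance and using $L^2/\mu^2\le t$, we get
$$\mathbb E\|x_n\|^2\le\Big(1-\frac4t\Big)\|x\|^2+\mathcal O(P^2)\left(\frac{\ell}{n^2t^3}+\frac1{nt^4}\right).$$
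Taking expectations and applying (4) proves (2). For quadratic components, the same calculation holds with $\ell$ replaced by $1$. ∎

### A.1 Proof of Lemma 1

We use two properties of the shuffler.

First, for $i\ne j$, both $(\pi(i),\pi(j))$ and $(\sigma(i),\sigma(j))$ are uniform on pairs of distinct indices. Suppose that $a_1,\dots,a_n$ sum to zero and have norm at most $\Gamma$. Then the cross terms $\mathbb E\langle a_{\sigma(i)},a_{\sigma(j)}\rangle$ are nonpositive. For any fixed set $I$ of positions, it follows that
$$\mathbb E\sum_{i\in I}a_{\sigma(i)}=0,\qquad\Big\|\sum_{i\in I}a_{\sigma(i)}\Big\|_{L^2}\le\Gamma\sqrt{|I|},\tag{5}$$
and likewise for $\pi$.

Second, for each $j$, the pair $(\{\omega(1),\dots,\omega(j-1)\},\omega(j))$ has the same law as under a uniform permutation. To see this, condition on the chosen half of $[m]$. The pair is then determined by the corresponding pair for $\omega'$, so by induction we may take $\omega'$ uniform. The pair depends on the order within only one half. We may thus shuffle the other half independently, which produces a uniform permutation.

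**The second moment.** Put $d_s=\nabla f_s-\nabla F$. These maps are $2L$-Lipschitz and sum to zero, and $\|d_s(x)\|\le\Gamma:=G+2L\|x\|$. Define
$$S_i=\sum_{j\le i}d_{\sigma(j)}(x),\qquad R_i=\sum_{j\le i}\big[\nabla f_{\sigma(j)}(x_{j-1})-\nabla f_{\sigma(j)}(x)\big].$$
Then $x_i=x-i\alpha Hx-\alpha S_i-\alpha R_i$ and $S_n=0$.

Let $\Delta=\max_i\|x_i-x\|_{L^2}$, so that $\|R_i\|_{L^2}\le nL\Delta$. By (5), $\Delta\le\tau L\|x\|+\alpha\sqrt n\,\Gamma+\tau L\Delta$. Therefore
$$\Delta\le2\tau\big(G/\sqrt n+3L\|x\|\big).$$
Since $x_n-(I-\tau H)x=-\alpha R_n$, this proves the second inequality of the lemma.

**The mean.** Let $\tilde x_i=x-\alpha S_i$, so that $\|x_i-\tilde x_i\|_{L^2}\le\tau L(\|x\|+\Delta)$. We have
$$R_n=\sum_i\big[\nabla f_{\sigma(i)}(x_{i-1})-\nabla f_{\sigma(i)}(\tilde x_{i-1})\big]-\alpha H\sum_iS_{i-1}+Z,\qquad Z=\sum_id_{\sigma(i)}(\tilde x_{i-1}).$$
The middle term has mean zero, so $\alpha\|\mathbb ER_n\|\le\tau^2L^2(\|x\|+\Delta)+\alpha\|\mathbb EZ\|$. The first inequality of the lemma will follow from
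$$\|\mathbb EZ\|\le6\tau L\Gamma\sqrt\ell.\tag{6}$$

In $Z$, replace each $\tilde x_{i-1}$ by its value at the start of the current block. By (5), this changes the mean by at most $2\tau L\Gamma\sqrt\ell$. Let $D_p$ be the sum of the maps $d_s$ over block $p$ of $\pi$, and put $V(A)=\sum_{p\in A}D_p(x)$. The $j$-th block of the epoch now contributes
$$\mathbb E\,D_p\big(x-\alpha V(A)\big).$$
By the second property, $(A,p)$ is uniform subject to $|A|=j-1$ and $p\notin A$, and it is independent of $\pi$.

Generate this pair as follows. Draw a uniform $(j-1)$-subset $A'$ of $[m]$, a uniform $p'\notin A'$, and an independent uniform $p\in[m]$. Let $A=A'$ if $p\notin A'$. Otherwise obtain $A$ from $A'$ by replacing $p$ with $p'$. By symmetry, $(A,p)$ has the required law.

Since $\sum_pD_p=0$, we have $\mathbb E D_p(x-\alpha V(A'))=0$. Moreover, $D_p$ is $2L\ell$-Lipschitz, and (5) gives $\mathbb E\|V(A)-V(A')\|\le2\Gamma\sqrt\ell$. Each of the $m$ blocks therefore contributes at most $4\alpha L\Gamma\ell^{3/2}$ in norm. This proves (6).

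If the components are quadratic, each $d_s$ has a constant Jacobian $M_s$, with $\sum_sM_s=0$ and $\|M_s\|\le2L$. The first property then gives
$$\mathbb EZ=-\alpha\sum_{j<i}\mathbb E\,M_{\sigma(i)}d_{\sigma(j)}(x)=\frac\alpha2\sum_sM_sd_s(x).$$
So (6) holds with $\ell$ replaced by $1$. ∎

## Appendix B. Proof of Theorem 2

Use the padded shuffler, with $m$ the largest power of two not exceeding $\min\{\bar n,b/8\}$. Number its keys $0,\dots,N-1$, and choose a prime $Q\in[NT,2NT]$. The seed is a uniform pair $(a,a')\in\mathbb Z_Q^2$, and epoch $k$ uses the key
$$\big((a+ka')\bmod Q\big)\bmod N .$$
The seed has $2\log Q\le4m+6\log(2T)\le b$ bits. The keys are pairwise independent, and each key value has probability within a factor $1\pm1/T$ of $1/N$.

Let $E_k$ be the map from the start of epoch $k$ to its end. Each step on an original component is $(1-\alpha_k\mu)$-Lipschitz. Hence $E_k$ has Lipschitz constant at most $e^{-8/t_k}\le1-4/t_k$. Two trajectories never move apart during the epoch, so also
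$$\|E_k(v)-E_k(0)-v\|\le n\alpha_kL\|v\|.$$

Put $\xi_k=E_k(0)$, which depends only on the $k$-th key. Lemma 1 at $x=0$ gives
$$\|\xi_k\|_{L^2}\le\frac{\mathcal O(P)}{\sqrt n\,t_k^2},\qquad\|\mathbb E\xi_k\|\le\mathcal O(P)\left(\frac{\sqrt\ell}{nt_k^2}+\frac{L/\mu}{\sqrt n\,t_k^3}\right).$$
Here the nonuniformity of the key at most doubles the second moment. It changes the mean by $\mathcal O(P)/(T\sqrt n\,t_k^2)$, which the displayed bound absorbs.

Define $v_0=0$ and $v_k=(1-4/t_k)v_{k-1}+\xi_k-\mathbb E\xi_k$. The increments are uncorrelated by pairwise independence, so (4) gives $\mathbb E\|v_k\|^2\le\mathcal O(P^2)/(nt_k^3)$. Now write
$$x^k_n-v_k=\big[E_k(x^k_0)-E_k(v_{k-1})\big]+\big[E_k(v_{k-1})-E_k(0)-v_{k-1}\big]+\frac4{t_k}v_{k-1}+\mathbb E\xi_k .$$
Thus $\delta_k=\|x_0^{k+1}-v_k\|_{L^2}$ satisfies $\delta_0\le D$ and
$$\delta_k\le\Big(1-\frac4{t_k}\Big)\delta_{k-1}+\mathcal O(P)\left(\frac{\sqrt\ell}{nt_k^2}+\frac{L/\mu}{\sqrt n\,t_k^{5/2}}\right).$$
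Apply (4), add $\|v_K\|_{L^2}$, and square. ∎

## Appendix C. Proof of Theorem 3

Write $\theta_i=i/n$. The prefix vectors have coordinate sum zero, and they satisfy
$$u_0=u_n=0,\qquad\|u_i\|_\infty\le1,\qquad\|u_i\|^2=n\theta_i(1-\theta_i),\qquad\|u_i-u_j\|^2\le|i-j|.$$

We use the inner-product form of the Johnson–Lindenstrauss lemma [10]. For $0<\zeta<1/2$, it gives a linear map $\Phi:\mathbb R^n\to\mathbb R^d$ with $d=\mathcal O(\zeta^{-2}\log|U|)$ such that
$$|\langle\Phi\xi,\Phi\xi'\rangle-\langle\xi,\xi'\rangle|\le\zeta\|\xi\|\|\xi'\|\qquad\text{for all }\xi,\xi'\in U-U.\tag{7}$$
Note that $U\subseteq U-U$. In particular, $\|\Phi u_i\|\le\sqrt n$ and $\|g_s\|^2\le2$.

Let $\varepsilon$ be the small absolute constant fixed in the proof of Lemma 2. We take $\zeta=\zeta_0/\sqrt B$ for an absolute constant $\zeta_0\le\varepsilon^3$. The value of $\zeta_0$ affects only the dimension in this appendix, and we fix it in Appendix D. If $d\ge n$ or $B>\varepsilon^4n$, we take $\Phi=I$ and $d=n$ instead. In all cases $d=\mathcal O(\min\{n,B^2\})$.

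The main lemma provides predictors that remain effective when the path is perturbed.

**Lemma 2.** *There are absolute constants $c_1\in(0,1]$ and $C_1\ge1$, and 1-Lipschitz functions $h_1,\dots,h_n:\mathbb R^d\to\mathbb R$ with $h_s(0)=0$ and $\sum_sh_s=0$, such that the following holds. For any $\sigma\in\Pi$, $\alpha\ge0$ and $r_0,\dots,r_n\in\mathbb R^d$, put*
$$v_i=\alpha\Phi u_i(\sigma)+r_i,\qquad\rho=\|r_0\|+\sum_{i=1}^n\|r_i-r_{i-1}\|.$$
*Then*
$$\frac{\sqrt B}n\sum_{i=1}^nh_{\sigma(i)}(v_{i-1})\ge c_1\alpha\sqrt n-C_1\rho,\tag{8}$$
$$\frac{\sqrt B}n\sum_{i=1}^n|h_{\sigma(i)}(v_{i-1})|\le\alpha\sqrt n+\rho.\tag{9}$$

The next lemma turns a predictor into a partial derivative. It is a special case of smooth convex interpolation [20, 2], and we include a proof.

**Lemma 3.** *For every 1-Lipschitz $h:\mathbb R^d\to\mathbb R$, there is a convex $Q:\mathbb R^{d+1}\to\mathbb R$ with a 2-Lipschitz gradient such that $\nabla Q(v,0)=(v,h(v))$ for all $v$.*

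Let $Q_s$ correspond to $h_s$. In (3), set
$$\varphi_s=\frac18\Big(\frac1n\sum_{s'}Q_{s'}-Q_s\Big),\qquad\kappa=\frac{2(C_1+3)}{c_1}\ge8.$$
Then $\sum_s\varphi_s=0$, each $\nabla\varphi_s$ is $\frac12$-Lipschitz, and
$$\nabla\varphi_s(v,0)=\big(0,-h_s(v)/8\big).\tag{10}$$
Thus $F$ is quadratic with minimizer $0$. Each $f_s$ is $\frac12$-strongly convex and $L$-smooth with $L=\kappa+\frac12$, and $\|\nabla f_s(0)\|\le2$.

Start at $(v,y,w,z)=(0,0,0,1)$. Assumptions 1–3 then hold. For $\alpha\le1/L$, a step from $x$ ends at norm at most $(1-\alpha/2)\|x\|+2\alpha$. The iterates thus stay in the ball of radius $4$, so the boundedness assumptions of [17] also hold along the trajectory.

We track the potential
$$W=8\sqrt B\,y+\frac{c_1}2\|v\|.$$

**Lemma 4.** *There is an absolute constant $\tau_0\in(0,\frac1{4\kappa}]$ with the following property. Suppose that an epoch uses $\sigma\in\Pi$ and $\tau=n\alpha\in[0,\tau_0]$, and starts with $W\ge0$. Then it ends with potential*
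$$W'\ge(1-2\kappa\tau)W+\frac{c_1\tau^2}{4\sqrt n}.$$

We can now prove the theorem. Put $\tau_k=n\alpha_k$ for $1\le k\le K$. If $\sum_k\tau_k<1$, then
$$z_T=\prod_k(1-\kappa\alpha_k)^n\ge e^{-2\kappa}.$$
This suffices, because $n/(BT^2)\le1$.

Otherwise, let $j$ be the largest index with $\sum_{k\ge j}\tau_k\ge1$. The potential starts at zero, so Lemma 4 applies inductively to every epoch. For $k\ge j$, the later epochs satisfy $\sum_{l>k}\tau_l<1$, and hence $\prod_{l>k}(1-2\kappa\tau_l)\ge e^{-4\kappa}$. By Cauchy–Schwarz,
$$9\sqrt B\,\|x_T\|\ge W_T\ge\frac{c_1e^{-4\kappa}}{4\sqrt n}\sum_{k\ge j}\tau_k^2\ge\frac{c_1e^{-4\kappa}}{4\sqrt n\,K}.$$
Squaring proves the theorem. ∎

### C.1 Proof of Lemma 2

All implied constants in this proof are independent of $\varepsilon\le1/4$. We will take $c_1=\varepsilon^2/216$ and $C_1=1+2/\varepsilon$.

**Case 1: $B>\varepsilon^4n$.** Here $\Phi=I$. Let $h_s(v)=-\langle g_s,v\rangle$. These functions are 1-Lipschitz and sum to zero, and
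$$h_{\sigma(i)}(v_{i-1})=\alpha\frac{i-1}n-\langle g_{\sigma(i)},r_{i-1}\rangle.$$
Every vector $r$ satisfies $\sum_s|\langle g_s,r\rangle|\le\sqrt n\|r\|$. Expanding $r_{i-1}$ as $r_0$ plus increments gives $\sum_i|\langle g_{\sigma(i)},r_{i-1}\rangle|\le\sqrt n\,\rho$. The average of $(i-1)/n$ lies in $[\frac14,\frac12]$. Both inequalities now follow from $\varepsilon^4n<B\le n$.

**Case 2: $B\le\varepsilon^4n$.** We proceed in five steps.

*Step 1: a stable decoder.* Let $q=1+1/B$, the choice of exponent familiar from mirror descent [15]. For $p\in\mathbb R^U$, write $Vp=\sum_{u\in U}p_uu$. Hölder's inequality and $|U|\le2^B$ give $\|p\|_1\le2\|p\|_q$. Define
$$J(v)=\min_p\left\{\frac12\|v-\Phi Vp\|^2+\frac{\varepsilon^2n}2\|p\|_q^2\right\}.$$
For $1<q\le2$, the function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$ [3]. So the minimizer $p(v)$ is unique. Put $\hat u(v)=Vp(v)$. This map is positively homogeneous, and its coordinates sum to zero.

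Subtract the optimality conditions at $v$ and $v'$, and pair the result with $\bar p=p(v)-p(v')$. This gives
$$\frac{\varepsilon^2n}B\|\bar p\|_q^2\le\langle v-v',\Phi V\bar p\rangle-\|\Phi V\bar p\|^2\le\frac14\|v-v'\|^2.$$
Comparison with $p=0$ gives $J(v)\le\frac12\|v\|^2$. With $\Lambda=\varepsilon^{-1}\sqrt{B/n}$, we conclude that
$$\|p(v)-p(v')\|_1\le\Lambda\|v-v'\|,\qquad\|p(v)\|_1\le\frac{2\|v\|}{\varepsilon\sqrt n},\qquad\|\Phi\hat u(v)\|\le2\|v\|.\tag{11}$$
We will combine these with $\|Vp\|_\infty\le\|p\|_1$ and $\|Vp\|\le\frac12\sqrt n\|p\|_1$.

The function $\Psi(v)=\frac12\|v\|^2-J(v)$ is a maximum of affine functions, and it has the continuous subgradient $\Phi\hat u(v)$. It is therefore differentiable, with $\nabla\Psi=\Phi\hat u$.

Suppose that $\|v-\Phi u\|\le2\varepsilon\sqrt n$ for some $u\in U$. Comparison with the coordinate vector $p=e_u$ gives $J(v)\le\frac52\varepsilon^2n$. Consequently,
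$$\|p(v)\|_1\le5,\qquad\|\hat u(v)-u\|\le6\varepsilon\sqrt n,\qquad\Psi(v)=\tfrac12\|u\|^2+\mathcal O(\varepsilon n).\tag{12}$$
For the middle bound, note that $\|\Phi(\hat u(v)-u)\|\le5\varepsilon\sqrt n$. By (7) and bilinearity, removing $\Phi$ changes the squared norm by at most $\zeta(\|p(v)\|_1+1)^2n/4\le9\varepsilon^2n$.

*Step 2: the predictors.* On $\mathbb R^n\times\mathbb R^d$, define
$$\chi(u,v)=\frac{\sum_su_s|u_s|}{\|u\|^2+\|v\|^2},\qquad\chi(0,0)=0,$$
where the sum runs over the coordinates of $u$. The function $\chi$ is bounded by $1$, is invariant under positive scaling, and is 2-Lipschitz on the unit sphere. Hence
$$|\chi(\xi)-\chi(\xi')|\le\frac{4\|\xi-\xi'\|}{\|\xi\|}\qquad(\xi\ne0).\tag{13}$$
Set
$$\gamma(v)=\chi(\hat u(v),v),\qquad h_s(v)=\frac{\varepsilon^2}9\sqrt{\frac nB}\;\gamma(v)\,\hat u_s(v).$$
These functions sum to zero and are positively homogeneous.

By (11), the map $v\mapsto(\hat u(v),v)$ is $(\sqrt B/\varepsilon)$-Lipschitz. For $v\ne0$, it follows from (11) and (13) that
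$$|\gamma(v)\hat u_s(v)-\gamma(v')\hat u_s(v')|\le\left(\Lambda+\frac{2\|v\|}{\varepsilon\sqrt n}\cdot\frac{4\sqrt B}{\varepsilon\|v\|}\right)\|v-v'\|\le\frac9{\varepsilon^2}\sqrt{\frac Bn}\,\|v-v'\|.$$
So $h_s$ is 1-Lipschitz. Also $|h_s(v)|\le\|v\|/\sqrt B$, which proves (9).

If $\rho\ge\varepsilon\alpha\sqrt n$, then (8) follows from (9) and the choice of $C_1$. Otherwise, homogeneity lets us assume that $\alpha=1$ and $\rho\le\varepsilon\sqrt n$. It remains to show that
$$\Sigma:=\sum_{i=1}^n\gamma(v_{i-1})\,\hat u_{\sigma(i)}(v_{i-1})\ge\frac n{24}.$$
The bounds (12) now hold at each $v_i$, with $u=u_i$. In particular, $\|\hat u(v_i)\|_\infty\le5$.

*Step 3: reading the time within the epoch.* Let $\psi(\theta)=\frac12\theta(1-\theta)$. The vector $u_i$ has $i$ coordinates equal to $1-\theta_i$, and the others equal $-\theta_i$. For $0<i<n$, this gives
$$\chi(u_i,\Phi u_i)=\frac{(1-2\theta_i)\|u_i\|^2}{\|u_i\|^2+\|\Phi u_i\|^2}=\psi'(\theta_i)+\mathcal O(\zeta).$$
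By (12) and (13),
$$|\gamma(v_i)-\psi'(\theta_i)|=\mathcal O\left(\frac{\varepsilon}{\sqrt{\theta_i(1-\theta_i)}}\right).$$
These errors sum to $\mathcal O(\varepsilon n)$. The error at $i=0$ is $\mathcal O(1)$, which is also $\mathcal O(\varepsilon n)$ because $n\ge\varepsilon^{-4}$. Hence
$$\Sigma=\sum_{i=1}^n\psi'(\theta_{i-1})\,\hat u_{\sigma(i)}(v_{i-1})+\mathcal O(\varepsilon n).\tag{14}$$

*Step 4: short windows.* Let $\lambda=\lfloor\varepsilon^4n/B\rfloor$, so that $\lambda\ge\max\{1,\varepsilon^4n/(2B)\}$. Our choices give
$$\lambda\le\varepsilon^4n,\qquad\Lambda\sqrt\lambda\le\varepsilon,\qquad\Lambda\lambda\le\sqrt n,\qquad\zeta\sqrt{n\lambda}\le2\varepsilon\lambda.$$
Partition $\{1,\dots,n\}$ into windows $(j,j']$ of length between $\lambda$ and $2\lambda$. Fix one window, and let
$$\Delta=u_{j'}-u_j,\qquad\rho'=\sum_{j<i\le j'}\|r_i-r_{i-1}\|.$$
Then $\|\Phi\Delta\|\le2\sqrt\lambda\le\varepsilon\sqrt n$, and $v_{j'}$ is within $\rho'$ of $v_j+\Phi\Delta$. All these points have norm $\mathcal O(\sqrt n)$. By (11) and the mean value theorem,
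$$\Psi(v_{j'})-\Psi(v_j)=\langle\Phi\hat u(\bar v),\Phi\Delta\rangle+\mathcal O(\sqrt n\,\rho')$$
for some $\bar v$ on the segment from $v_j$ to $v_j+\Phi\Delta$.

The bounds (12) apply at $\bar v$, with $u=u_j$. Using (7) and the fact that $\hat u$ has coordinate sum zero, we get
$$\langle\Phi\hat u(\bar v),\Phi\Delta\rangle=\langle\hat u(\bar v),\Delta\rangle+\mathcal O(\zeta\sqrt{n\lambda})=\sum_{j<i\le j'}\hat u_{\sigma(i)}(\bar v)+\mathcal O(\varepsilon\lambda).$$
For $i$ in the window, $\|\bar v-v_{i-1}\|\le4\sqrt\lambda+\rho'$. Each coordinate of $\hat u$ is $\Lambda$-Lipschitz, so
$$\sum_{j<i\le j'}\hat u_{\sigma(i)}(v_{i-1})=\Psi(v_{j'})-\Psi(v_j)+\mathcal O(\varepsilon\lambda+\sqrt n\,\rho').\tag{15}$$

*Step 5: summing the windows.* Within a window, $\psi'$ varies by at most $2\lambda/n$. The errors in (15) sum to $\mathcal O(\varepsilon n+\sqrt n\rho)=\mathcal O(\varepsilon n)$. Thus (14) becomes
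$$\Sigma=\sum_{(j,j']}\psi'(\theta_j)\big(\Psi(v_{j'})-\Psi(v_j)\big)+\mathcal O(\varepsilon n).$$
By (12), $\Psi(v_j)=n\psi(\theta_j)+\mathcal O(\varepsilon n)$ at every endpoint. The weights $\psi'(\theta_j)$ are monotone and bounded by $\frac12$. Summation by parts therefore shows that these endpoint errors contribute only $\mathcal O(\varepsilon n)$ in total. What remains is a Riemann sum with mesh at most $2\varepsilon^4$, and
$$\frac\Sigma n=\int_0^1\psi'(\theta)^2\,d\theta+\mathcal O(\varepsilon)=\frac1{12}+\mathcal O(\varepsilon).$$
Fix $\varepsilon$ small enough that this is at least $1/24$. ∎

### C.2 Proof of Lemma 3

For $a\in\mathbb R^d$, put $\xi_a=(a,h(a))$. Define
$$S(\xi)=\sup_a\left\{\langle(a,0),\xi\rangle-\tfrac12\|a\|^2+\tfrac14\|\xi-\xi_a\|^2\right\}.$$
This extended-valued function is closed and $\frac12$-strongly convex. At $\xi=\xi_v$, the term indexed by $a$ equals
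$$\tfrac12\|v\|^2-\tfrac12\|v-a\|^2+\tfrac14\|\xi_v-\xi_a\|^2.$$
Since $h$ is 1-Lipschitz, this is at most $\frac12\|v\|^2$, with equality at $a=v$. So $S$ is proper. The term $a=v$ touches $S$ at $\xi_v$ and has gradient $(v,0)$ there, so $(v,0)\in\partial S(\xi_v)$.

Let $Q$ be the convex conjugate of $S$. The conjugate of a proper, closed, $\frac12$-strongly convex function is finite and has a 2-Lipschitz gradient, which is the inverse of $\partial S$ [9]. Hence $\nabla Q(v,0)=\xi_v$. ∎

### C.3 Proof of Lemma 4

Implied constants here may depend on the absolute constants $c_1$, $C_1$ and $\kappa$. Index the iterates of the epoch by $0,\dots,n$, and put $Y_i=8\sqrt B\,y_i$. By (10) and the Lipschitz bound on $\nabla\varphi_s$,
$$v_i=(1-\alpha)v_{i-1}+\alpha g_{\sigma(i)}+\alpha\eta_i,$$
$$Y_i=(1-\kappa\alpha)Y_{i-1}+\alpha\sqrt B\,h_{\sigma(i)}(v_{i-1})+\alpha\eta_i',$$
where $\|\eta_i\|\le|Y_{i-1}|$ and $|\eta_i'|\le|Y_{i-1}|$. Write
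$$a=\alpha\sqrt n,\qquad X=\|v_0\|,\qquad R=a+X+|Y_0|,\qquad M=\max_i\big(\|v_i\|+|Y_i|\big).$$

Apply Lemma 2 with $r_i=v_i-\alpha\Phi u_i$. The first recursion gives $\sum_i\|r_i-r_{i-1}\|\le\tau M$, so $\rho\le X+\tau M$. Together with (9), this yields
$$\|v_i\|\le a+X+\tau M,\qquad|Y_i-Y_0|\le(\kappa+1)\tau M+\tau(a+\rho).$$
For small $\tau_0$, it follows that $M\le(1+\mathcal O(\tau))R$ and $|Y_i-Y_0|=\mathcal O(\tau R)$.

Since $v_n=r_n$, we have
$$\|v_n\|\ge X-\tau R-\mathcal O(\tau^2R).$$
Summing the second recursion and applying (8) gives
$$Y_n\ge Y_0+\tau\big(-\kappa Y_0-|Y_0|+c_1a-C_1X\big)-\mathcal O(\tau^2R).$$
Choose $\tau_0\le1/(4\kappa)$ so small that the two remainders together are at most $c_1\tau R/4$. Then
$$W'\ge W+\tau\left(-\kappa Y_0-2|Y_0|+\frac{c_1}4a-(C_1+1)X\right).$$
Substitute $Y_0=W-\frac{c_1}2X$. Since $W\ge0$, we also have $|Y_0|\le W+X$. Therefore
$$W'\ge\big(1-(\kappa+2)\tau\big)W+\tau\Big(\frac{\kappa c_1}2-C_1-3\Big)X+\frac{c_1}4\tau a.$$
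The coefficient of $X$ vanishes by the choice of $\kappa$. Finally, $\kappa+2\le2\kappa$ and $\tau a=\tau^2/\sqrt n$. ∎

## Appendix D. Proof of Corollary 1

Let $c_2=(1-e^{-\tau_0/3})^3$, and fix $\zeta_0=\min\{\varepsilon^3,c_2/8\}$. The coordinates $w$ in (3) evolve linearly, and summation by parts gives
$$w_T=\sum_kq_k\xi_k,\qquad q_k=\prod_{l>k}(1-\alpha_l)^n,\qquad\xi_k=-\alpha_k^2\sum_{j=1}^{n-1}(1-\alpha_k)^{j-1}\Phi u_{n-j}(\sigma^k).$$
The vectors $\xi_k$ are independent. Both terms of the claimed bound are at most $1/n$.

**Case 1: all $\alpha_k\le\tau_0/n$.** Theorem 3 gives the first term, so it remains to prove the bound $\Omega(1/(nK^3))$. If $\sum_k\tau_k<1$, the coordinate $z$ already gives a constant error. Assume then that $\sum_k\tau_k\ge1$.

Put $\eta(\sigma)=-n^{-3/2}\sum_i\Phi u_i(\sigma)$. Then
$$\Big\|\xi_k-\frac{\tau_k^2}{\sqrt n}\eta(\sigma^k)\Big\|\le\frac{\tau_k^3}{\sqrt n}\le\frac{\tau_k^2}{12\sqrt n}.$$
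Coordinate $\sigma(j)$ of $\sum_iu_i(\sigma)$ equals $\frac{n+1}2-j$. This vector thus has squared norm $n(n^2-1)/12\ge n^3/16$. By (7), every $\sigma$ in the support satisfies
$$\|\eta(\sigma)\|^2\ge\frac1{16}-\frac\zeta4\ge\frac1{18}.$$

So either $\|\mathbb E\eta\|\ge\frac16$ or $\|\eta-\mathbb E\eta\|_{L^2}\ge\frac16$. In the first case, each $\mathbb E\xi_k$ has a component of at least $\tau_k^2/(12\sqrt n)$ in the direction of $\mathbb E\eta$. In the second case, each $\|\xi_k-\mathbb E\xi_k\|_{L^2}$ is at least that large. Both cases give
$$\mathbb E\|w_T\|^2\ge\frac1{144n}\sum_kq_k^2\tau_k^4.$$
Let $j$ be the largest index with $\sum_{k\ge j}\tau_k\ge1$. Then $q_k\ge e^{-2}$ for $k\ge j$, and Hölder's inequality gives $\sum_{k\ge j}\tau_k^4\ge K^{-3}$. This proves the bound.

**Case 2: a constant step size $\alpha>\tau_0/n$.** If $\alpha\ge2/\kappa$, then $|z_T|\ge1$. Otherwise $\alpha\le1/4$. The $\xi_k$ are identically distributed, all $q_k\ge0$, and $q_K=1$. Splitting into mean and variance gives $\mathbb E\|w_T\|^2\ge\mathbb E\|\xi_K\|^2$.

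Write $\xi_K=\Phi\xi^\circ$, where $\xi^\circ$ is the same sum without $\Phi$. Up to order, the coordinates of $\xi^\circ$ are the numbers $\alpha(1-\alpha)^j$, for $0\le j<n$, minus their mean. Pair $j$ with $j+r$, where $r=\lfloor n/2\rfloor\ge n/3$. This gives
$$\|\xi^\circ\|^2\ge\frac{\alpha^2}2\big(1-(1-\alpha)^r\big)^2\sum_{j=0}^{r-1}(1-\alpha)^{2j}\ge\frac\alpha4\big(1-(1-\alpha)^r\big)^3\ge\frac{c_2\alpha}4.$$
By (7) and Jensen's inequality, applying $\Phi$ decreases the squared norm by at most
$$\zeta\Big(\alpha^2\sum_{j\ge1}(1-\alpha)^{j-1}\sqrt j\Big)^2\le\zeta\alpha\le\frac{c_2\alpha}8.$$
Hence $\mathbb E\|w_T\|^2\ge c_2\tau_0/(8n)$, which dominates both terms up to a constant. ∎
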